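# SGD with Perturbed Forward-Backward Passes: Removing the Error Floor at an Optimal $\log\log T$ Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Zhang and Yuan analyzed stochastic gradient descent (SGD) for a composition of $N$ operators whose forward and backward evaluations are perturbed. Their bounds have an error floor even for zero-mean forward perturbations, and they asked whether a corrector can restore the error-free rates when these perturbations have constant size. We answer this question. Our corrector costs at most three passes per iteration in expectation, and it removes the floor under their smoothness assumptions. For memoryless zero-mean perturbations, such as stochastic rounding, corrected SGD converges at rate $O((\ln\ln T)^2/T)$ under the Polyak–Łojasiewicz (PL) condition. We prove a matching lower bound for all adaptive algorithms, already for two scalar operators. The error-free rate $1/T$ is therefore unattainable, and $(\ln\ln T)^2$ is the exact loss. For non-convex objectives, corrected SGD has rate $O(\ln\ln T/\sqrt T)$, and a momentum variant has rate $\tilde O(T^{-4/7})$. The upper bounds extend to history-dependent perturbations with $\ln T$ in place of $\ln\ln T$. For nonexpansive operators, the coefficients in our SGD bounds are polynomial in $N$, whereas the earlier ones are exponential.

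## 1 Introduction

We consider the composite problem with $N\ge2$ operators

$$
\min_{w}\ \ell(w):=\mathbb E_{x\sim\mathcal D}[\mathcal F(x;w)]+\mathcal R(w),\qquad \mathcal F(x;w):=y_N,\quad y_i=f_i(y_{i-1},w_i),\quad y_0=x. \tag{1}
$$

Here $w=(w_1,\dots,w_N)$ collects the weights, the output $y_N$ is a scalar, and $\mathcal R$ is a differentiable regularizer.

### 1.1 Motivating Examples

**Example 1: Low-precision training.** Stochastic rounding to the grid $s\mathbb Z$ replaces a number $z$ by

$$
\mathsf Q_s(z)=s\lfloor z/s+\omega\rfloor,\qquad \omega\sim\mathrm{Unif}[0,1). \tag{2}
$$

The error has mean zero. Its size is set by the number format and does not decrease with the length of training.

**Example 2: Noisy devices.** An analog layer, or a layer behind a noisy link, returns a different answer each time it is evaluated. One can repeat the evaluation but cannot observe the exact value.

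### 1.2 SGD with Perturbed Forward and Backward Passes

We use the model of Kong, Zhang and Yuan [1]. Let $\nabla_1f_i$ and $\nabla_2f_i$ be the Jacobians in the state and in the weight. Starting from $\tilde y_0=x$ and $\tilde v_N=1$, a *pass* computes

$$
\begin{aligned}
&\text{(Forward)}&&\tilde y_i=f_i(\tilde y_{i-1},w_i)+\delta_i,&&i=1,\dots,N,\\
&\text{(Backward)}&&\tilde v_{i-1}=\nabla_1f_i(\tilde y_{i-1},w_i)^\top\tilde v_i+\varepsilon_i,&&i=N,\dots,2,\\
&\text{(Gradient)}&&\tilde u_i=\nabla_2f_i(\tilde y_{i-1},w_i)^\top\tilde v_i,&&i=N,\dots,1.
\end{aligned}\tag{3}
$$

A *call* is one perturbed evaluation in the first or second line. Plain SGD moves along $-(\tilde u+\nabla\mathcal R(w))$.

The main theorems of [1] (Theorems 4 and 5) bound the error of plain SGD. They contain a term proportional to $\mathbb E\|\delta_i\|^4$ that remains as the step size tends to zero. To obtain the usual rates over $T$ iterations, [1] requires forward perturbations of size $O(T^{-1/8})$ in the non-convex case and $O((\ln T/T)^{1/4})$ in the PL case. The floor is a real feature of plain SGD (Appendix A.1).

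### 1.3 Open Questions, Theoretical Challenges, and Contributions

#### 1.3.1 Open questions

The first two questions below are raised in [1, Section 8].

- **Q1 (De-biasing).** Can the bias caused by zero-mean forward perturbations be removed?
- **Q2 (Convergence).** Can the error-free rates be restored when every forward pass has perturbations of constant size?
- **Q3 (Optimality).** What is the best rate that any algorithm can achieve from perturbed calls?

#### 1.3.2 Theoretical challenges

Averaging $n$ repetitions of each call reduces the bias to $O(1/n)$ but multiplies the cost by $n$. Under the PL condition, a budget of $T$ passes then gives the bound $O(n/T+n^{-2})$, which is at best $O(T^{-2/3})$.

Multilevel methods reduce bias more cheaply. Their most efficient forms need the noise in a fine and a coarse estimate to cancel. In (3), every call brings fresh noise, including the calls to the outer operators. Each level therefore has a fixed price, and the issue is how few levels suffice. A lower bound must also cover algorithms that revisit samples and choose their query points adaptively.

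#### 1.3.3 Contributions

- **C1.** We construct a corrected gradient whose expected cost is at most three passes. It divides the bound on the nonlinear bias by any chosen power of two $n$. For memoryless perturbations it needs only $O(\ln\ln n)$ levels (Theorem 2). The underlying propagation bound also improves the depth dependence of [1] for plain SGD (Corollary 1).
- **C2.** We prove non-convex and PL convergence theorems in which the floor is divided by $n^2$ (Theorems 3 and 4). Zero-mean perturbations of constant size can then occur in every iteration (Corollary 2 and Theorem 5).
- **C3.** We prove that every algorithm has worst-case error $\Omega((\ln\ln T)^2/T)$ under stochastic rounding, even for strongly convex objectives (Theorem 6). This matches our PL rate.

**Organization.** Section 2 reviews related work, and Section 3 states the assumptions. Section 4 analyzes one gradient evaluation. Sections 5 and 6 give the convergence results, Section 7 proves the lower bound, and Section 8 concludes.

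## 2 Related Works

**Algorithms with inexact gradients.** The closest work is [1]. Ajalloeian and Stich [2] analyze SGD with a prescribed gradient bias, and our descent argument is of that standard type. Bakong et al. [3] study variance propagation under unbiased randomization of the backward pass. Wang and Mahoney [4] give matching risk bounds for SGD with stochastically rounded features in a linear model. For linear least squares, two independent roundings remove the bias [5].

**Stochastic compositional optimization.** Tracking methods obtain the usual SGD complexity by maintaining one estimate of each inner value [6]. In (1), the inner values change with the sample $x$, so a single tracked value does not suffice.

**Multilevel Monte Carlo.** Our corrector uses the multilevel telescoping sum [7] with a random number of levels [8]. Comparing a fine estimate with an average of coarse ones is familiar from nested simulation [9–12]. There, the two estimates reuse the same random inputs, and their first-order errors cancel.

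When the level variance decays only inversely with the level cost, geometric levels are known to give a polylogarithmic overhead [13–15]. Our doubling scheme is that construction, applied to (3). Non-geometric hierarchies have been studied for discretization problems [16]. To our knowledge, the reduction to an iterated logarithm for perturbed passes and the matching lower bound are new.

**Error compensation.** AQ-SGD [17] compresses changes in activations. This requires the sender to hold the activation before compression. Our algorithms observe only the perturbed values in (3).

## 3 Preliminaries

### 3.1 Notations

Vectors carry the Euclidean norm, and derivatives carry the induced operator norm. We write $u=\nabla_w\mathcal F(x;w)$, $\ell^*=\inf\ell>-\infty$ and $\Delta_0=\ell(w^{(0)})-\ell^*$.

Each iteration draws a fresh sample. The expectation $\mathbb E_t$ conditions on the history before iteration $t$. For a given call, $\mathbb E_-$ conditions on everything that precedes its perturbation, including the current sample.

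The symbol $\lesssim$ hides absolute constants. The notation $O(\cdot)$ may also hide $N$, $\Delta_0$ and the constants in the assumptions, and $\tilde O(\cdot)$ further hides powers of $\ln T$.

### 3.2 Assumptions

The first four assumptions are those of [1]. That paper measures the Lipschitz constants of derivatives in the Frobenius norm, which implies the operator-norm bounds used here.

**Assumption 1 (Smoothness).** The gradient $\nabla\ell$ is $L$-Lipschitz.

**Assumption 2 (Stochasticity).** For every $w$, the vector $u+\nabla\mathcal R(w)$ has mean $\nabla\ell(w)$ and variance at most $\sigma^2$.

**Assumption 3 (Operator smoothness).** Each $f_i$ is $L_f$-Lipschitz in its first argument, and $\|\nabla_jf_i\|\le C_{\nabla f}$ for $j=1,2$. The maps $\nabla f_i$ and $\nabla^2f_i$ are Lipschitz in both arguments, with constants $L_{\nabla f}$ and $L_{\nabla^2f}$.

**Assumption 4 (PL condition).** For some $\mu\in(0,L]$ and all $w$, we have $\|\nabla\ell(w)\|^2\ge2\mu(\ell(w)-\ell^*)$.

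The next assumption names the perturbation levels. It follows from almost-sure bounds of the kind used in [1, Corollary 1].

**Assumption 5 (Perturbation levels).** There are numbers $m_{\delta,t},s_{\delta,t}$ such that every forward call in iteration $t$ satisfies

$$
\|\mathbb E_-\delta\|\le m_{\delta,t},\qquad \mathbb E_-\|\delta-\mathbb E_-\delta\|^2\le s_{\delta,t}^2 .
$$

Every backward call satisfies the same bounds with $m_{\varepsilon,t},s_{\varepsilon,t}$.

We call the perturbations **memoryless** if the conditional law of each one depends only on the history before the current iteration, the current sample, and the type, index and arguments of the call. This law may be unknown, state-dependent and time-varying. Stochastic rounding is memoryless. We use this property only where stated.

Set

$$
\kappa:=\max\{1,C_{\nabla f},L_{\nabla f},L_{\nabla^2f}\}\cdot\max\{1,L_f\}^N .
$$

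The perturbations enter our bounds through three quantities:

$$
\begin{aligned}
M_t&:=N^{5/2}\kappa^2m_{\delta,t}+N^{3/2}\kappa\, m_{\varepsilon,t}&&\text{(bias from nonzero means)},\\
H_t&:=N^{7/2}\kappa^3s_{\delta,t}^2&&\text{(bias from nonlinearity)},\\
V_t&:=N^4\kappa^4s_{\delta,t}^2+N^2\kappa^2s_{\varepsilon,t}^2&&\text{(variance)}.
\end{aligned}\tag{4}
$$

## 4 Error Propagation Analysis

Throughout this section, fix an iteration $t$, its sample $x$, and a point $w$ chosen before the sample is drawn.

### 4.1 Averaged Passes

An *$n$-fold pass* runs (3), but replaces each call by the average of $n$ calls with the same arguments. It costs at most $n$ ordinary passes. Denote its output by $U_n$.

Write $g_i=f_i(\cdot,w_i)$, $J_i=\nabla_1f_i(\cdot,w_i)$ and $B_i=\nabla_2f_i(\cdot,w_i)$. For arbitrary states, let $G(y_0,\dots,y_{N-1})$ be the vector whose $i$-th block is

$$
\big(J_N(y_{N-1})\cdots J_{i+1}(y_i)B_i(y_{i-1})\big)^\top .
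$$

For $1\le k\le N-1$, define

$$
\Phi_k(z):=G\big(\tilde y_0,\dots,\tilde y_{k-1},\,z,\,g_{k+1}(z),\,g_{k+2}(g_{k+1}(z)),\dots\big).
$$

This is the gradient obtained if the $k$-th state is $z$ and all later computations are exact. We begin with a chain-rule estimate of the kind used in [18].

**Lemma 1.** Under Assumption 3, $\Phi_k$ is Lipschitz with constant $\Lambda:=N^{3/2}\kappa^2$. Its derivative is Lipschitz with constant $\Gamma:=2N^{5/2}\kappa^3$.

*Proof.* Write $\kappa=CP$ with $P=\max\{1,L_f\}^N$. As a function of $z$, each state has first derivative at most $P$ and second derivative at most $(N-1)CP^2$. Hence each matrix factor in a block of $\Phi_k$ has derivative at most $CP=\kappa$. That derivative is Lipschitz with constant at most $CP^2+(N-1)C^2P^2\le N\kappa^2$.

A block has at most $N$ factors, and the product of the supremum norms of any subset of them is at most $\kappa$. By the product rule, the derivative of a block is bounded by $N\kappa^2$. It is Lipschitz with constant at most

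$$
N\cdot N\kappa^2\cdot\kappa+N^2\cdot\kappa^2\cdot\kappa=2N^2\kappa^3 .
$$

Stacking the blocks multiplies both bounds by $\sqrt N$. ∎

**Theorem 1.** Under Assumptions 3 and 5, we can write $U_n-u=Z+E$ so that, conditionally on everything preceding the pass (including $x$),

$$
\mathbb E Z=0,\qquad \mathbb E\|Z\|^2\le \frac{V_t}{n},\qquad \|E\|\le M_t+\frac{H_t}{n}\quad\text{almost surely}. \tag{5}
$$

*Proof.* We introduce the perturbations one at a time, as in Lindeberg's replacement method. Let $\bar\delta_k,\bar\varepsilon_k$ be the averaged perturbations, and let $z_k=g_k(\tilde y_{k-1})$. Then $\Phi_1(z_1)=u$, and $\Phi_k(\tilde y_k)=\Phi_{k+1}(z_{k+1})$ for $k\le N-2$. Since the backward recursion is linear,

$$
U_n-u=\sum_{k=1}^{N-1}\big[\Phi_k(z_k+\bar\delta_k)-\Phi_k(z_k)\big]+\sum_{k=2}^N\mathcal A_k\bar\varepsilon_k . \tag{6}
$$

The $i$-th block of $\mathcal A_k$ is $(J_{k-1}\cdots J_{i+1}B_i)^\top$, evaluated at the perturbed states, if $i<k$. It is zero otherwise. Thus $\mathcal A_k$ is known after the forward pass, and $\|\mathcal A_k\|\le\sqrt N\kappa$.

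Split $\bar\delta_k=\zeta_k+\pi_k$, where $\pi_k$ averages the conditional means of the $n$ perturbations. Then $\|\pi_k\|\le m_{\delta,t}$. Condition on the history before these $n$ calls, which determines $\Phi_k$ and $z_k$. As an average of martingale differences, $\zeta_k$ has mean zero and second moment at most $s_{\delta,t}^2/n$.

The $k$-th bracket in (6) differs from $X_k:=\Phi_k(z_k+\zeta_k)-\Phi_k(z_k)$ by at most $\Lambda m_{\delta,t}$. Lemma 1 and Taylor's formula give the conditional bounds

$$
\|\mathbb EX_k\|\le\frac{\Gamma s_{\delta,t}^2}{2n},\qquad \mathbb E\|X_k-\mathbb EX_k\|^2\le\frac{\Lambda^2s_{\delta,t}^2}{n}.
$$

In the same way, $\mathcal A_k\bar\varepsilon_k$ is the sum of a conditionally centered term with second moment at most $N\kappa^2s_{\varepsilon,t}^2/n$ and a term of norm at most $\sqrt N\kappa\, m_{\varepsilon,t}$.

Let $Z$ be the sum of all the centered terms, and let $E$ be the remainder. The centered terms are martingale differences in the order of computation, so their second moments add. Summing over $k$ proves (5). ∎

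The same argument improves the estimates for plain SGD without Assumption 5.

**Corollary 1.** Under Assumption 3, an ordinary pass with square-integrable perturbations satisfies

$$
\begin{aligned}
\mathbb E\|\tilde u-u\|^2&\lesssim N^4\kappa^4\sum_{k<N}\mathbb E\|\delta_k\|^2+N^2\kappa^2\sum_{k>1}\mathbb E\|\varepsilon_k\|^2,\\
\mathbb E\|\mathbb E_t[\tilde u-u]\|^2&\lesssim N^4\kappa^4\sum_{k<N}\mathbb E\|\mathbb E_-\delta_k\|^2+N^2\kappa^2\sum_{k>1}\mathbb E\|\mathbb E_-\varepsilon_k\|^2+N^6\kappa^6\sum_{k<N}\mathbb E\|\delta_k\|^4 .
\end{aligned}
$$

*Proof.* The first line follows from (6), Lemma 1 and Cauchy–Schwarz. For $n=1$, the preceding proof gives $\mathbb E_tZ=0$ and

$$
\|E\|\le\sum_{k<N}\Big(\Lambda\|\mathbb E_-\delta_k\|+\tfrac\Gamma2\mathbb E_-\|\delta_k\|^2\Big)+\sqrt N\kappa\sum_{k>1}\|\mathbb E_-\varepsilon_k\|.
$$

Cauchy–Schwarz and Jensen's inequality give the second line. ∎

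These estimates can replace Theorems 1 and 2 of [1] in its convergence proofs. When $L_f=C_{\nabla f}=1$, the largest coefficients of $\mathbb E\|\delta_k\|^2$ and $\mathbb E\|\delta_k\|^4$ in [1] grow like $6^N$ and $24^N$. Here they grow like $N^4$ and $N^6$.

### 4.2 The Corrected Gradient

Fix a power of two $n$. We use levels $1=n_0<n_1<\dots<n_K=n$ of one of two types.

- **Doubling:** $n_j=2^j$, so that $K=\log_2n$.
- **Squaring:** $n_j=\min\{n,2^{2^{j-1}}\}$ for $j\ge1$, so that $K=1+\lceil\log_2\log_2n\rceil$ when $n\ge2$.

In both cases $2n_{j-1}\le n_j\le2n_{j-1}^2$. Set $p_0=1$ and $p_j=1/(Kn_j)$ for $j\ge1$.

**Algorithm 1 (Corrected gradient).** All passes use the same $x$ and $w$.

1. Run an ordinary pass, and call its output $U^{(0)}$. This is stage $0$.
2. For $j=1,\dots,K$, toss a fresh coin with success probability $p_j/p_{j-1}$. On failure, go to step 3. On success, run stage $j$:
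   - Let $U^{(j)}$ be the output of a new $n_j$-fold pass.
   - For doubling, set $\bar U^{(j)}=U^{(j-1)}$. For squaring, let $\bar U^{(j)}$ be the average of $n_j/n_{j-1}$ new $n_{j-1}$-fold passes.
3. With $A_j$ the event that stage $j$ was run, return

$$
\hat u=U^{(0)}+\sum_{j=1}^K\frac{\mathbf 1_{A_j}}{p_j}\big(U^{(j)}-\bar U^{(j)}\big). \tag{7}
$$

For $n=1$ we have $K=0$, and $\hat u$ is the plain perturbed gradient.

**Theorem 2.** Suppose Assumptions 3 and 5 hold. Use doubling, or use squaring with memoryless perturbations. Then Algorithm 1 costs at most three passes in expectation, and

$$
\begin{aligned}
\|\mathbb E_t[\hat u-u]\|&\le\beta_t:=M_t+H_t/n,\\
\mathbb E_t\|\hat u-u\|^2&\lesssim W_t:=(K+1)^2(V_t+H_t^2)+(K+1)\,nM_t^2 .
\end{aligned}\tag{8}
$$

*Proof.* The expected cost is at most $1+\sum_{j=1}^K2n_jp_j\le3$.

Condition on $x$ and on the history before the iteration. Each coin is independent of its past. Therefore, if $X$ is determined by the end of stage $i$,

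$$
\mathbb E[X\mid A_j]=\mathbb E[X\mid A_i]\qquad(j\ge i). \tag{9}
$$

*Bias.* We have $\mathbb E[\bar U^{(j)}\mid A_j]=\mathbb E[U^{(j-1)}\mid A_{j-1}]$. For doubling, this is (9). For squaring, memorylessness gives all $n_{j-1}$-fold passes in the iteration the same conditional law. The expectation of (7) thus telescopes to $\mathbb E[U^{(K)}\mid A_K]$, and Theorem 1 gives the bias bound.

*Second moment.* Let $D_j=U^{(j)}-\bar U^{(j)}$, and apply Theorem 1 to each pass in it. The exact gradient $u$ cancels. The centered part of $U^{(j)}$ has second moment at most $V_t/n_j$. That of $\bar U^{(j)}$ has second moment at most $2V_t/n_j$. For doubling this follows from (9). For squaring it is an average of $n_j/n_{j-1}$ martingale differences, each with second moment at most $V_t/n_{j-1}$. Since $n_j\le2n_{j-1}^2$,

$$
\mathbb E\big[\|D_j\|^2\mid A_j\big]\lesssim\frac{V_t}{n_j}+\frac{H_t^2}{n_{j-1}^2}+M_t^2\lesssim\frac{V_t+H_t^2}{n_j}+M_t^2 . \tag{10}
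$$

Put $Y_j=\mathbf 1_{A_j}D_j/p_j$ and $e_j^2=\mathbb E\|Y_j\|^2$. By (10), $e_j^2\lesssim K(V_t+H_t^2+n_jM_t^2)$. For $i<j$, Cauchy–Schwarz and (9) give

$$
|\mathbb E\langle Y_i,Y_j\rangle|=\frac{|\mathbb E[\langle D_i,D_j\rangle\mid A_j]|}{p_i}\le\sqrt{\frac{p_j}{p_i}}\,e_ie_j\le2^{-(j-i)/2}e_ie_j .
$$

Hence $\mathbb E\|\sum_jY_j\|^2\le6\sum_je_j^2\lesssim K^2(V_t+H_t^2)+KnM_t^2$. Adding $\mathbb E\|U^{(0)}-u\|^2\lesssim V_t+H_t^2+M_t^2$ proves (8). ∎

Inequality (10) explains the choice of levels. Repeating the coarse pass averages out its noise and leaves its squared bias, of order $n_{j-1}^{-2}$. The next level can therefore be as large as $n_{j-1}^2$.

## 5 Convergence of SGD with Corrected Forward-Backward Passes

*Corrected SGD* is the iteration

$$
w^{(t+1)}=w^{(t)}-\gamma_t\big(\hat u^{(t)}+\nabla\mathcal R(w^{(t)})\big), \tag{11}
$$

where $\hat u^{(t)}$ is computed at $w^{(t)}$ by Algorithm 1. From now on, we use squaring if the perturbations are memoryless and doubling otherwise.

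### 5.1 Convergence with Non-Convex Assumption

**Theorem 3.** Under Assumptions 1–3 and 5, corrected SGD with constant step size $\gamma\le1/L$ satisfies

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\ell(w^{(t)})\|^2\lesssim\frac{\Delta_0}{\gamma T}+L\gamma\sigma^2+\frac{L\gamma}{T}\sum_{t<T}W_t+\frac1T\sum_{t<T}\Big(M_t^2+\frac{H_t^2}{n^2}\Big). \tag{12}
$$

*Proof.* Let $h$ be the conditional mean of the direction in (11). By Theorem 2, $\|h-\nabla\ell(w^{(t)})\|\le\beta_t$. The conditional variance $S_t^2$ of the direction satisfies $S_t^2\lesssim\sigma^2+W_t$. For $\gamma_t\le1/L$, smoothness gives

$$
\begin{aligned}
\mathbb E_t\ell(w^{(t+1)})&\le\ell(w^{(t)})-\gamma_t\langle\nabla\ell(w^{(t)}),h\rangle+\frac{\gamma_t}2\|h\|^2+\frac{L\gamma_t^2}2S_t^2\\
&\le\ell(w^{(t)})-\frac{\gamma_t}2\|\nabla\ell(w^{(t)})\|^2+\frac{\gamma_t}2\beta_t^2+\frac{L\gamma_t^2}2S_t^2 .
\end{aligned}\tag{13}
$$

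Take expectations and sum over $t$. ∎

### 5.2 Convergence with PL Condition

**Theorem 4.** Under Assumptions 1–5, let $t_0=2L/\mu$ and $\gamma_t=2/(\mu(t+t_0))$. Then

$$
\mathbb E[\ell(w^{(T)})-\ell^*]\lesssim\frac{L^2\Delta_0}{\mu^2T^2}+\frac{L\sigma^2}{\mu^2T}+\frac{L}{\mu^2T^2}\sum_{t<T}W_t+\frac1{\mu T}\sum_{t<T}\Big(M_t^2+\frac{H_t^2}{n^2}\Big). \tag{14}
$$

*Proof.* Let $\Delta_t=\mathbb E[\ell(w^{(t)})-\ell^*]$ and $a_t=(t+t_0-1)(t+t_0-2)$. Then $a_{t+1}(1-\mu\gamma_t)=a_t$. Inequality (13) and the PL condition yield

$$
a_{t+1}\Delta_{t+1}\le a_t\Delta_t+\frac{t+t_0-1}{\mu}\beta_t^2+\frac{2L}{\mu^2}\mathbb ES_t^2 .
$$

Sum over $t<T$, and use $a_0\le t_0^2$ and $a_T\ge T(T+t_0-1)$. ∎

### 5.3 Interpreting the Convergence Theorems

At $n=1$, these theorems concern plain SGD, and $H_t^2\propto s_{\delta,t}^4$ is the floor found in [1]. The corrector divides it by $n^2$. In exchange, the perturbation variance is multiplied by $(K+1)^2$, while the sampling variance is unaffected.

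The remaining term $M_t^2$ comes from nonzero means. No algorithm can remove the effect of persistent means (Appendix A.2).

## 6 Conditions Ensuring Convergence under Perturbations

In this section, $s_{\delta,t}$ and $s_{\varepsilon,t}$ are bounded by a constant, and $m_{\delta,t},m_{\varepsilon,t}\le m$. We always take $n$ polynomial in $T$. Thus

$$
K=O(\ln\ln T)\ \text{ for memoryless perturbations},\qquad K=O(\ln T)\ \text{ in general}.
$$

### 6.1 Convergence under Frequent Perturbation

**Corollary 2.** Suppose Assumptions 1–3 and 5 hold, and let $T\ge2$. With at most $3T$ passes in expectation, corrected SGD achieves

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\ell(w^{(t)})\|^2=O\Big(\frac{K}{\sqrt T}+m^2\Big).
$$

If Assumption 4 also holds, it achieves

$$
\mathbb E[\ell(w^{(T)})-\ell^*]=O\Big(\frac{K^2}{T}+m^2\Big). \tag{15}
$$

*Proof.* We have $W_t=O(K^2+Knm^2)$. In (12), take $\gamma=1/(LK\sqrt T)$ and let $n$ be the least power of two with $n\ge T^{1/4}$. In (14), let $n$ be the least power of two with $n\ge\sqrt T$, so that $Kn/T=O(1)$. ∎

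### 6.2 Convergence with Momentum

In the non-convex case, the factor $K$ can be more than offset by using Assumption 3 again. We combine Algorithm 1 with the normalized momentum method of Cutkosky and Mehta [19], which builds on implicit gradient transport [20]. The exponent $4/7$ and the error recursion below come from their analysis.

Let $\alpha=T^{-4/7}$ and $\eta=T^{-5/7}$, and let $n$ be the least power of two with $n\ge T^{2/7}$. Starting from $g^{(-1)}=0$ and $w^{(-1)}=w^{(0)}$, compute $\hat u^{(t)}$ at $z^{(t)}$ and update as follows:

$$
\begin{aligned}
z^{(t)}&=w^{(t)}+\tfrac{1-\alpha}{\alpha}\big(w^{(t)}-w^{(t-1)}\big),& g^{(t)}&=(1-\alpha)g^{(t-1)}+\alpha\hat u^{(t)},\\
d^{(t)}&=g^{(t)}+\nabla\mathcal R(w^{(t)}),& w^{(t+1)}&=w^{(t)}-\eta\,d^{(t)}/\|d^{(t)}\|.
\end{aligned}
$$

The step is zero if $d^{(t)}=0$. Among the indices $\lfloor T/2\rfloor\le t<T$, keep the $\lceil T/4\rceil$ with the smallest $\|d^{(t)}\|$. Return $\hat w=w^{(\hat t)}$ for a uniformly chosen index $\hat t$ among them.

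**Theorem 5.** Under Assumptions 1–3 and 5, we have $\mathbb E\|\nabla\ell(\hat w)\|^2=O(K^2T^{-4/7}+m^2)$ for $T\ge2$.

*Proof.* Let $F=\ell-\mathcal R$ and $e^{(t)}=g^{(t)}-\nabla F(w^{(t)})$. Then

$$
e^{(t)}=(1-\alpha)e^{(t-1)}+\alpha\big(\hat u^{(t)}-\nabla F(z^{(t)})\big)+\big[\alpha\nabla F(z^{(t)})+(1-\alpha)\nabla F(w^{(t-1)})-\nabla F(w^{(t)})\big].
$$

By Assumption 3 and the chain rule, $\mathcal F(x;\cdot)$ has a bounded gradient and a Lipschitz Hessian, uniformly in $x$. Since $w^{(t)}=\alpha z^{(t)}+(1-\alpha)w^{(t-1)}$, the linear Taylor terms in the bracket cancel. The bracket is therefore $O(\eta^2/\alpha)$.

Split the middle term into its conditional mean and a martingale difference, and unroll the recursion. With $\epsilon:=KT^{-2/7}+m$, Theorem 2 gives

$$
\big(\mathbb E\|e^{(t)}\|^2\big)^{1/2}=O\Big((1-\alpha)^{t+1}+\sqrt{\alpha(K^2+Knm^2)}+m+\frac1n+\frac{\eta^2}{\alpha^2}\Big)=O\big((1-\alpha)^{t+1}+\epsilon\big). \tag{16}
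$$

Since $\nabla\ell(w^{(t)})=d^{(t)}-e^{(t)}$, smoothness gives, on every sample path,

$$
\frac1T\sum_{t<T}\|d^{(t)}\|\le\frac{\Delta_0}{\eta T}+\frac{L\eta}2+\frac1T\sum_{t<T}\|e^{(t)}\|.
$$

By (16) and Minkowski's inequality, the right side has $L^2$ norm $O(\epsilon+1/(\alpha T))=O(\epsilon)$.

Every retained index has $\|d^{(t)}\|$ at most four times the left side, so $\mathbb E\|d^{(\hat t)}\|^2=O(\epsilon^2)$. Finally, (16) gives $\mathbb E\|e^{(\hat t)}\|^2\le\frac4T\sum_{\lfloor T/2\rfloor\le t<T}\mathbb E\|e^{(t)}\|^2=O(\epsilon^2)$. ∎

In particular, $m=O(T^{-1/4})$ suffices for the rate $O(T^{-1/2})$, even with history-dependent perturbations of constant size.

**Table 1.** Guarantees for zero-mean perturbations, up to constants. The two middle columns are alternative conditions.

| Setting | Result | Size of $\delta$ if present in every iteration | Iterations with $\delta$ of constant size | Rate |
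|---|---|---|---|---|
| Non-convex | [1] | $T^{-1/8}$ | $T^{1/2}$ | $T^{-1/2}$ |
| Non-convex | Corollary 2 | $1$ | $T$ | $KT^{-1/2}$ |
| Non-convex | Theorem 5 | $1$ | $T$ | $K^2T^{-4/7}$ |
| PL | [1] | $(\ln T/T)^{1/4}$ | $1$ | $\ln T/T$ |
| PL | Corollary 2 | $1$ | $T$ | $K^2/T$ |

## 7 A Matching Lower Bound

We now allow any randomized algorithm. It may make the forward and backward calls of (3) at arbitrary, adaptively chosen arguments, with $\tilde v_N=1$ as in (3). It knows $\mathcal D$, $\mathcal R$ and the rounding rule. Exact products $\nabla_2f_i^\top v$ are free. It has no other access to the operators.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Fix $s\in(0,1]$, and let $T$ be sufficiently large in terms of $s$. Suppose every call returns the stochastic rounding (2) of its exact value. For every algorithm that makes at most $T$ calls in expectation on each instance, there is an instance on which its output $\hat w$ satisfies

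$$
\mathbb E[\ell(\hat w)-\ell^*]\ge c\,s^2\,\frac{(\ln\ln T)^2}{T}.
$$

The instance has $N=2$, scalar states, a single weight and a strongly convex objective. It satisfies Assumptions 1–4 with $\mu=1/2$, $\sigma=s$ and all other constants at most $2$. Moreover, $\ell(0)-\ell^*\le s^2$.

The construction places about $\ln\ln T$ nested bumps around the unknown activation of each sample. Each bump adds a small mean slope to the objective. These slopes accumulate, but a call is informative about essentially only one of them. The finer bumps have not yet been located, and the coarser ones have already been paid for.

*Proof.* We first treat algorithms that always make at most $T$ calls.

**Step 1: The instances.** Fix smooth functions $\chi,\varphi$ supported in $(-1,1)$ such that

$$
0\le\chi\le1,\quad\chi(0)=1,\qquad |\varphi|,|\varphi'|\le1,\quad\varphi(z)=z\ \text{ for }|z|\le1/4 .
$$

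Let $h_0\le s/100$ be the reciprocal of an integer, to be fixed below, and put $h_j=h_{j-1}^{14}$. Let $K_*$ be the largest index with $h_{K_*}^3\ge T^{-1/2}$. Since $\ln14<3$, we have $K_*\ge\frac13\ln\ln T$ for large $T$.

For $1\le k\le T^2$ and $1\le j\le K_*$, introduce a hidden *digit* $d_{k,j}\in\{1,\dots,h_{j-1}^{-7}\}$ and a hidden *sign* $\xi_{k,j}\in\{-1,1\}$. Define centers and intervals by

$$
c_{k,0}=2k,\qquad c_{k,j}=c_{k,j-1}+2h_jd_{k,j},\qquad I_{k,j}=(c_{k,j}-h_j,\ c_{k,j}+h_j).
$$

Given $c_{k,j-1}$, different digits give disjoint intervals. Also,

$$
0\le c_{k,K_*}-c_{k,j}\le3h_j^7\le h_j/8,\qquad I_{k,j+1}\subset I_{k,j}. \tag{17}
$$

Let $\mathcal D$ be uniform on $\{2,4,\dots,2T^2\}$, and let $\mathcal R(w)=(w^2-sw)/2$. The operators are

$$
\begin{aligned}
f_1(x,w)&=x+w+\sum_k(c_{k,K_*}-2k)\,\chi(x-2k),\\
f_2(y)&=\frac s2(y+1)+\sum_{k,j}\xi_{k,j}\,h_j^4\,\varphi\Big(\frac{y-c_{k,j}}{h_j}\Big).
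\end{aligned}\tag{18}
$$

The second operator has no weight. Since $\nabla_2f_1=1$, the free products reveal nothing.

At any point, at most one $k$ contributes to each sum. For $0\le r\le3$, the $r$-th derivatives of the two sums are bounded by $3h_0^7\|\chi^{(r)}\|_\infty$ and $2h_1\|\varphi^{(r)}\|_\infty$. Choose $h_0$, depending only on $s$, so that all these bounds are at most $s/8$. Then $7/8\le\ell''\le9/8$, and every regularized sample gradient is within $s/8$ of $w$. The stated properties of the instance follow.

Sample $2k$ has activation $c_{k,K_*}+w$. For $|w|\le h_{K_*}/8$, (17) places this point in the linear part of every bump with index $k$. Hence

$$
\ell'(w)=w+S\quad\text{for }|w|\le h_{K_*}/8,\qquad S:=\frac1{T^2}\sum_{k,j}h_j^3\xi_{k,j}. \tag{19}
$$

Set $a=s/(20\sqrt T)$ and $b_j=a/h_j^3\le1/2$. We compare two priors under which all hidden variables are independent and the digits are uniform. Under $\mathbb P_0$ the signs have mean $0$. Under $\mathbb P_1$ the sign $\xi_{k,j}$ has mean $b_j$. Thus $S$ has mean $0$ or $K_*a$, respectively.

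**Step 2: A more informative oracle.** We give the algorithm extra information, which it may ignore. Each index $k$ has a *depth* $j$, initially $0$. At depth $j$, the digits $d_{k,1},\dots,d_{k,j}$ and the signs $\xi_{k,1},\dots,\xi_{k,j-1}$ have been announced. A *promotion* from depth $j<K_*$ announces $d_{k,j+1}$, announces $\xi_{k,j}$ if $j\ge1$, and raises the depth by one.

A call involves hidden variables only if its state argument is at distance less than $1$ from some $2k$. Such calls are answered as follows.

*Calls to $f_1$.* Announce the rounding variable $\omega$. At depth $j$, (17) places the exact value in a known interval of length at most $3h_j^7$. While $j<K_*$ and the rounded value is not constant on that interval, promote $k$. Then return the answer, which is now determined by the announced information.

*Calls to $f_2$ or $f_2'$ at $y$.* If $j<K_*$, announce the result of the *test* $y\in I_{k,j+1}$. On success, promote $k$ and repeat. When this process stops, all bumps deeper than the current depth $j$ vanish at $y$, together with their derivatives. The exact value therefore has the form

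$$
\text{known number}+\lambda h_j^3\xi_{k,j},\qquad\text{with known }|\lambda|\le1 . \tag{20}
$$

The second term is absent if $j=0$ or $y\notin I_{k,j}$. Return the rounded value without announcing $\omega$.

If the second term is absent, the answer has a known law. Otherwise $|y-2k|\le1/4$. By Step 1, we then have $f_2(y)/s\in k+[1/4,3/4]$ and $f_2'(y)/s\in[1/4,3/4]$. The answer is thus one *bit*. Its success probability lies in $[1/4,3/4]$ and equals a known number plus $\lambda h_j^3\xi_{k,j}/s$.

All answers have the laws prescribed by (2).

**Step 3: The posterior.** Fix a transcript up to any announcement or answer. Its likelihood is a product of factors, each involving at most one hidden variable:

- A test or an announced digit contributes an indicator involving one digit.
- A bit or an announced sign contributes a factor involving one sign.
- All other steps contribute factors free of hidden variables.

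The hidden variables therefore remain independent given the transcript. Under both priors, an unannounced digit is uniform on the values consistent with its tests.

Suppose an unannounced sign $\xi_{k,j}$ has posterior mean $\theta$ under $\mathbb P_0$. Then $|\theta|<1$, because all bit probabilities are positive. The ratio of its two priors is $1+b_j\xi_{k,j}$. Its posterior mean $\theta'$ under $\mathbb P_1$ thus satisfies

$$
\theta'=\frac{\theta+b_j}{1+b_j\theta},\qquad|\theta'-\theta|\le2b_j(1-\theta^2). \tag{21}
$$

**Step 4: Promotions are rare.** Let $R_j$ be the total number of promotions from depth $j$. We claim that, under either prior,

$$
\mathbb ER_j\le7Th_j^7/s . \tag{22}
$$

A call to $f_1$ causes such a promotion only if a rounding threshold falls in an interval of length at most $3h_j^7$. This interval is fixed by the instance and the query, and $\omega$ is independent of both. The probability is therefore at most $3h_j^7/s$.

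For the other calls, let $q=h_j^{-7}$ be the number of possible digits. There are at most $T$ tests at depth $j$, and each failed test excludes at most one value. By Step 3, a test preceded by at most $q/2$ tests of the same digit succeeds with conditional probability at most $2/q$. Such tests cause at most $2T/q$ promotions in expectation. At most $2T/q$ digits receive more than $q/2$ tests, and each causes at most one promotion. Adding the three contributions proves (22).

**Step 5: The transcripts are close.** We apply the chain rule for $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$ to the transcript. By Step 3, only bits and announced signs can have different conditional laws under the two priors. We use

$$
\mathrm{KL}\big(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p)\big)\le\frac{(p'-p)^2}{p(1-p)}.
$$

For a bit, (20) and (21) show that the two success probabilities differ by at most $2h_j^3b_j/s=2a/s$. Both lie in $[1/4,3/4]$, so the bit contributes at most $22a^2/s^2$. Announcing $\xi_{k,j}$ contributes at most

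$$
\frac{(\theta'-\theta)^2}{1-\theta^2}\le4b_j^2=\frac{4a^2}{h_j^6}.
$$

By (22), the divergence between the transcript laws is at most

$$
\frac{22Ta^2}{s^2}+\frac{28Ta^2}{s}\sum_{j\ge1}h_j\le\frac{23Ta^2}{s^2}=\frac{23}{400}.
$$

Pinsker's inequality bounds their total variation distance by $1/5$.

**Step 6: From testing to optimization.** We finish with Le Cam's two-point argument [21]. Under $\mathbb P_i$, the variable $S$ has mean $iK_*a$ and variance at most $s^2/T^2$. By Chebyshev's inequality,

$$
\mathbb P_i\big(|S-iK_*a|\le a\big)\ge1-400/T . \tag{23}
$$

Since $h_{K_*}\ge T^{-1/6}$ and $K_*=O(\ln\ln T)$, we have $(K_*+1)a\le h_{K_*}/8$ for large $T$. On the event in (23), formula (19) then shows that the minimizer is $-S$.

Consider the test that chooses $i=1$ when $\hat w<-K_*a/2$, and $i=0$ otherwise. By Step 5, it errs with probability at least $2/5$ under one of the priors. For large $T$, an error and the event in (23) occur together with probability at least $1/3$. In that case $|\hat w+S|\ge K_*a/2-a\ge K_*a/4$, so

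$$
\ell(\hat w)-\ell^*\ge\frac14|\hat w+S|^2\ge\frac{K_*^2a^2}{64}. \tag{24}
$$

By averaging over the prior, (24) holds with probability at least $1/3$ on some fixed instance.

Finally, suppose the budget $T$ holds only in expectation. Stop the algorithm if it requests more than $6T$ calls, and apply the preceding argument with $6T$ in place of $T$. By Markov's inequality, stopping changes the output with probability at most $1/6$. The original algorithm therefore satisfies the corresponding bound (24) with probability at least $1/6$. Substituting the values of $a$ and $K_*$ proves the theorem. ∎

For the class of instances described in Theorem 6, Theorem 4 with squaring and $n\asymp\sqrt T$ gives error $\lesssim s^2(\ln\ln T)^2/T$. The minimax error on this class is therefore

$$
\Theta\big(s^2(\ln\ln T)^2/T\big).
$$

The loss disappears if the forward calls are exact. In that case $H_t=0$, and Theorem 4 with $n=1$ gives $O(1/T)$ for zero-mean backward perturbations.

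## 8 Conclusion and Future Works

The error floor caused by zero-mean forward perturbations can be removed using only perturbed calls, at constant expected cost per iteration. For non-convex objectives, the error-free SGD rate can be recovered in full. Under the PL condition with memoryless perturbations, it can be recovered up to a factor of order $(\ln\ln T)^2$, and this factor is necessary.

Several questions remain. For history-dependent perturbations, our PL bounds leave a gap between $(\ln\ln T)^2/T$ and $(\ln T)^2/T$. We do not claim that the non-convex rates or the powers of $N$ are optimal. The corrector also has rare iterations that cost on the order of $n$ passes, and we have not evaluated its practical performance.

## Appendix A: Counterexamples

### A.1 Plain SGD Has a Floor of Order $s^4$

Take $f_1(x,w)=w$, $f_2(y)=\sin y$ and $\mathcal R(w)=w^2$. Let $\varepsilon_2=0$, and let $\delta_1=\pm s$ with equal probabilities, where $0<s\le1$.

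The plain SGD direction has bounded variance and is an unbiased gradient of $\ell_s(w)=\cos s\,\sin w+w^2$. Since $1\le\ell_s''\le3$, the proof of Theorem 4 applies to $\ell_s$. With those step sizes, $w^{(T)}$ converges in $L^2$ to the minimizer $w_s$ of $\ell_s$, and $|w_s|\le1/2$. At this point,

$$
\ell'(w_s)=(1-\cos s)\cos w_s\ge s^2/3 .
$$

Hence $\liminf_{T}\mathbb E[\ell(w^{(T)})-\ell^*]\ge\ell'(w_s)^2/6\ge s^4/54$.

### A.2 Nonzero Means Cannot Be Corrected

Let $0<m\le1$. Take $f_1(x,w)=w$, $\mathcal R(w)=w^2$ and $f_2(y)=\pm m\sin y$. Deterministic perturbations of size at most $m$ can make every call to $f_2$ or $f_2'$ return zero. The two instances are then indistinguishable.

Both objectives are $1$-strongly convex. Their minimizers are $\mp w_m$, where $w_m=\frac m2\cos w_m\ge m/3$. Every algorithm therefore has expected error at least $w_m^2/2\ge m^2/18$ on one of them. Together with Theorem 6, this shows that both terms in (15) are necessary for memoryless perturbations.
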